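# The cost of uniqueness in identifiability-based observation remedy for linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Wang and Miao asked for the fewest nodes of a network whose observation makes a linear recursive structural equation model identifiable. Their formulation accepts local identifiability, so finitely many parameter vectors may fit the observed covariances. We ask how many nodes are needed if the solution must be unique, apart from the scales and signs of the unobserved variables.

**Results:** We consider independent errors, coefficients of unknown sign, and identification from covariances. For every ε > 0 we construct arbitrarily large n-node networks in which O_ε(√n) observed nodes give local identifiability, while uniqueness requires at least (1 − ε)n. The order √n is the smallest possible for networks without isolated nodes. In a second family, O(n^{2/3}(log n)^{1/3}) nodes give local identifiability and uniqueness requires all n nodes. In both families the ambiguity occurs whenever the edge coefficients are nonzero, and it exchanges activation and inhibition along paths between observed nodes. We also prove that, in bounded-degree networks without isolated nodes, local identifiability from o(n) nodes allows uniqueness with a constant fraction of the nodes unobserved.

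**Conclusions:** In the worst case, requiring a unique solution increases the size of an optimal remedy quadratically, and this order is sharp.

**Keywords:** Biological network, Structural equation model, Local identifiability, Global identifiability, Observation strategy

## Background

Edge coefficients describe how strongly the components of a biological network activate or inhibit one another. Since an experiment can seldom measure every component, the measured nodes have to be chosen with care. Wang and Miao [1] formulated this choice for linear structural equation models (SEMs) as the structural identifiability-based optimal observation remedy (SIOOR) problem. They also listed nodes that every remedy contains, the must-be-observed (MBO) nodes.

A parameter counts as identifiable in [1] if it has finitely many possible values. An investigator will usually want a single value. It is therefore natural to ask whether the guarantee can be strengthened at a modest cost in observed nodes.

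The two notions are known to differ. Finite ambiguities occur in factor analysis [2, 3], in SEMs with correlated errors [4] and in dynamic networks [5]. Models with one latent factor or source have been analyzed in [6, 7]. On the positive side, unrestricted factor models strictly below the Ledermann bound are generically identifiable up to rotation [8], and sufficient graphical conditions for uniqueness up to signs are available [9, 10]. These studies take the observed variables as given. Disjoint copies of a fixed ambiguous example separate the two observation costs only by a constant factor, and we know of no earlier family in which their ratio is shown to be unbounded.

This study determines the order of the worst case. A network can be locally identifiable from about √n nodes although almost every node is individually indispensable for uniqueness. The difficulty is to make these ambiguities coexist. Each one must survive the observation of all other nodes, yet together they must not produce a continuous family of solutions when almost all nodes are unobserved.

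Several tools have classical origins. Our reflection of a latent variable is related to the componentwise sign choices in one-factor models [6] and to partial reflections of frameworks [11]. We also use the three-block argument of factor analysis [12], a pair of orthogonal Latin squares, and the factorization of Tian and Pearl [13].

The Methods Section formulates the problem, describes the networks and states the results. The Results and Discussion Section explains the mechanism and gives examples. All proofs are in Additional file 1, which is included below.

## Methods

### Problem formulation

Let G = (V, E) be a directed acyclic graph (DAG) with n nodes, and let ch(v) be the set of children of v. The SEM is

$$Y_j=\sum_{i\to j}c_{ji}Y_i+\varepsilon_j ,$$

with independent errors of mean zero and variances ω_j > 0. Write θ = (c, ω). An observation strategy is a set O ⊆ V, and Σ_O(θ) is the covariance matrix of its variables. For Gaussian errors this matrix determines the whole observed distribution.

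Multiplying an unobserved variable by a nonzero constant never changes Σ_O. We do not count this as an ambiguity.

**Definition 1** (*solution*). A solution for (θ, O) is a parameter θ′ with Σ_O(θ′) = Σ_O(θ). Two solutions are regarded as the same if they differ only by such rescalings, including sign changes.

**Definition 2** (*local and global remedies*). A strategy O is a *local remedy* if there are finitely many solutions for almost every θ. It is a *global remedy* if there is exactly one solution for almost every θ. The minimum sizes are denoted by ℓ(G) and u(G), respectively.

If the variables are standardized, as in the path analysis used in [1], only the finitely many sign changes remain. Thus ℓ(G) is the SIOOR optimum when no node is initially observed. A superset of a local remedy is a local remedy, since the variance of a newly observed variable fixes its scale up to sign. Regression on parents shows that V is a global remedy. Hence ℓ(G) ≤ u(G) ≤ n.

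### Must-be-observed nodes

The first lemma gives nodes that are indispensable for local identifiability. The second gives the discrete ambiguity that makes a node indispensable for uniqueness.

**Lemma 1** *A node v belongs to every local remedy in either of the following cases:*

1. *v has a parent w with ch(v) ⊆ ch(w);*
2. *v has no parent, it is the only parent of a node w, and ch(v) ∖ {w} ⊆ ch(w).*

**Lemma 2** *Partition ch(v) into sets T and Z. Let U and W be disjoint subsets of V ∖ {v} such that:*

1. *U ∪ W contains T and every parent, other than v, of a node in T ∪ {v};*
2. *every node of U is a parent of every node of T ∪ {v};*
3. *every node of W is a parent of every node of Z.*

*Then for every θ there is a parameter θ′ with the same covariances on V ∖ {v} and with c′_{zv} = −c_{zv} for all z ∈ Z. It differs from θ only on edges from U to T ∪ {v} and from W ∪ {v} to Z. If w ∈ W is a parent of v but of no node in T, then c′_{zw} − c_{zw} is a positive multiple of c_{zv}c_{vw} for each z ∈ Z.*

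### Network construction

Fix an integer t ≥ 2, put s = 2^t − 1, and fix an odd integer q ≥ 1. Among the indices 1, …, s, call the t powers of two 1, 2, 4, … *anchors*. Call the other indices *relays*, and let J be their set. Define a partial order by

$$i\preceq j\quad\Longleftrightarrow\quad i=j,\ \text{ or }\ j\in J\text{ and }i<j .$$

Let D be either J or {1, …, s}. A *module* consists of core nodes x_1, …, x_s, an input block {r_i, r′_i : i ∈ D}, and three output blocks {z^k_1, …, z^k_s}, k = 1, 2, 3. A core node is called an anchor or a relay according to its index. The edges are:

1. x_j → x_i whenever i ⪯ j and i ≠ j;
2. r_i → r′_i, r_i → x_i and r′_i → x_i for i ∈ D;
3. x_i → z^k_j whenever i ⪯ j;
4. r_i → z^k_j and r′_i → z^k_j whenever i ∈ D and i ⪯ j.

Take q input blocks and q output blocks of each of the three kinds, all indexed modulo q. For each pair (a, b) modulo q, build a module with its own core nodes, using input block a and output blocks b, a + b and a − b. Since q is odd, any two of these four indices determine (a, b). Therefore

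$$\text{two blocks of different kinds lie in exactly one common module.}\tag{1}$$

Denote the resulting DAG by G(t, q) if D = J, and by G⁺(t, q) if D = {1, …, s}. Let O\* consist of all inputs and outputs and, in G⁺ only, all anchors.

For a relay x_i, define its *path effect* π(x_i) as the product of the two coefficients on r_i → x_i → z^1_i. This product does not change when x_i is rescaled. Its sign tells whether r_i activates or inhibits z^1_i along that path.

**Lemma 3** *In both networks, O\* is a local remedy.*

**Theorem 1** *In both networks, O\* is the only local remedy of minimum size. Moreover:*

**(a)** *G(t, q) has n = q²s + q(5s − 2t) nodes, and*

$$\ell=q(5s-2t)\le 5\sqrt{sn},\qquad u\ge n-q^2t\ge\Big(1-\frac ts\Big)n .$$

**(b)** *G⁺(t, q) has n = q²s + 5qs nodes, and*

$$\ell=5qs+q^2t,\qquad u=n .$$

*If q is the largest odd integer not exceeding s/t, then ℓ ≤ 9n^{2/3}(log₂ n)^{1/3}.*

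**(c)** *In either network, let all edge coefficients be nonzero, and let O ⊇ O\* leave h relays unobserved. Then there are at least 2^h solutions, and they realize all 2^h sign patterns of the path effects of these relays. If h ≥ 1, two solutions also disagree on an edge between observed nodes.*

Since t/s → 0, part (a) gives u ≥ (1 − ε)n with ℓ = O((nε⁻¹ log ε⁻¹)^{1/2}) for 0 < ε ≤ 1/2. Letting q grow sufficiently fast with t gives u = (1 − o(1))n with ℓ/√n growing as slowly as desired.

### Limits of the separation

A parameter count, combined with Lemma 6 of [1], shows that the order in Theorem 1(a) cannot be improved.

**Theorem 2** *Every DAG without isolated nodes satisfies u ≤ n ≤ ℓ(ℓ + 3)/4. In particular, ℓ > 2√n − 3/2.*

The inputs and outputs of our networks are hubs. The next two results show that unbounded degrees are necessary for ℓ = o(n) and u = (1 − o(1))n to hold together. Write K(v) = {v} ∪ ch(v).

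**Lemma 4** *Suppose that the sets K(v), v ∈ H, are pairwise disjoint, and that each v ∈ H has a parent with which it shares no child. If V ∖ H is a local remedy, then it is a global remedy.*

**Theorem 3** *If a DAG has no isolated nodes and all in-degrees and out-degrees are at most Δ, then*

$$n-u\ \ge\ \frac{n-(\Delta+1)\ell}{\Delta(\Delta+1)^2}.$$

## Results and Discussion

### Overview of the framework

Within its module, a relay x_i is the sum of a residual and a part predicted by the other core nodes and the inputs. Lemma 2 reverses the sign of the residual. The outputs absorb the terms coming from the inputs and from core nodes of smaller index. The core equations absorb the terms coming from relays of larger index.

This division lets the outputs have nested parent sets, which prevent the reflections from combining into rotations. The reconstruction then reduces to one quadratic equation per core node, provided that the signal-to-noise ratios of the relays are known. The anchors supply these ratios. The anchor x_p is not adjacent to x_1, …, x_{p−1}, and these p − 1 missing edges determine the ratios of the next p − 1 relays. Each anchor thus doubles the length of the module, so a logarithmic number of anchors suffices.

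### Illustrative examples

The smallest reflection can be checked by hand. Let x_3 = r + ε_3, x_1 = x_3 + ε_1 and x_2 = x_3 + ε_2, with unit error variances. Then

$$3x_3-r-x_1-x_2=\varepsilon_3-\varepsilon_1-\varepsilon_2$$

is uncorrelated with r, x_1 and x_2. Suppose that each of three outputs equals this combination plus its own error. Reversing all four coefficients in every output changes no covariance outside x_3. In particular, direct inhibition by r becomes direct activation.

For a larger example, G(6, 1001) has 63,429,366 nodes. Its optimal local remedy uses 303,303 of them, fewer than 0.5%. Every global remedy uses more than 90%.

### Implications for observation design

The strategy of [1] adds nodes until there are as many non-redundant identifiability equations as parameters. At O\* the observed covariances already have full Jacobian rank. No relay adds an algebraically independent equation, yet every relay is needed for uniqueness. A count of independent equations therefore gives no warning of the remaining cost.

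These are synthetic worst cases, and we make no claim about their frequency in real networks. Prior knowledge of signs, or higher moments of non-Gaussian errors, may remove the ambiguities.

## Conclusions

For linear recursive SEMs identified from covariances, the optimal global remedy is at most quadratically larger than the optimal local remedy, and this order is attained. Uniqueness can require any fixed fraction below one of the nodes when O(√n) give local identifiability. It can require every node when O(n^{2/3}(log n)^{1/3}) give local identifiability. We have not determined whether u = n is possible with ℓ = O(√n), or the best dependence on ε in Theorem 1(a).

## Additional file 1: Theoretical justifications

Covariances depend only on θ, so we may take the errors to be Gaussian throughout.

### Proof of Lemma 1

Replace Y_v by Y′_v = Y_v + τY_w and keep all other variables. Every child of v other than w has w as a parent, so its equation can be rewritten in terms of Y′_v with the same error.

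In case 1, the equation of v changes only by adding τ to c_{vw}. In case 2, the pair (Y′_v, Y_w) is an invertible linear function of (ε_v, ε_w). Regressing Y_w on Y′_v gives valid new equations for v and w.

We obtain a parameter on G for every real τ, with unchanged covariances outside v. The squared correlation of Y′_v and Y_w takes infinitely many values and is invariant under all rescalings. Hence any strategy omitting v has infinitely many solutions. ∎

### Proof of Lemma 2

Put e_j(y) = y_j − Σ_i c_{ji}y_i. The joint density is proportional to exp(−Q/2), where Q = Σ_j e_j²/ω_j. By condition 1, completing the square in y_v gives

$$Q_1(y):=\sum_{j\in T\cup\{v\}}\frac{e_j(y)^2}{\omega_j}=\kappa\,(y_v-b_W-b_U)^2+Q_0 .$$

Here κ > 0, b_W = Σ_{w∈W} β_w y_w, b_U = Σ_{w∈U} β_w y_w, and Q_0 does not involve y_v.

Define two linear maps that change only the coordinate y_v:

$$\rho:\ y_v\mapsto 2b_W-y_v,\qquad \sigma:\ y_v\mapsto y_v+2b_U .$$

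Both Q_1∘ρ and Q_1∘σ equal κ(y_v − b_W + b_U)² + Q_0.

Set e′_j = e_j∘σ for j ∈ T ∪ {v} and e′_z = e_z∘ρ for z ∈ Z. Keep the other forms e_j and all error variances. By conditions 2 and 3, these forms define a parameter θ′ on G, and only the stated edges change. The unchanged forms do not involve y_v, so the new quadratic form is Q∘ρ. Since ρ is an involution that fixes all other coordinates, the distribution on V ∖ {v} is unchanged.

Finally, c′_{zv} = −c_{zv} and c′_{zw} = c_{zw} + 2c_{zv}β_w for z ∈ Z and w ∈ W. If w is a parent of v but of no node in T, the monomial y_v y_w in Q_1 comes only from e_v². Thus β_w = c_{vw}/(κω_v). ∎

### Proof of Lemma 3

**Coordinates.** Divide every core variable by the standard deviation of its error. Use as coordinates the resulting edge coefficients, the error variances of inputs and outputs, and, in G⁺, the original error standard deviations d_p of the observed anchors. They range over an open set, and Σ_{O\*} is polynomial in them. It suffices to show that almost every point lies in a finite fiber.

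In one module, the vector X of normalized core variables satisfies

$$X=L(AR+A'R'+\varepsilon),\qquad \operatorname{Cov}(\varepsilon)=I .$$

Here R and R′ are the input vectors, A = diag(α_i), A′ = diag(α′_i), and entries indexed outside D are zero. Also L = (I − Λ)⁻¹, where Λ holds the coefficients between core nodes. Because ⪯ is a partial order, L ranges over all unit upper triangular matrices with L_{ij} = 0 unless i ⪯ j.

The module contributes B_kX + Γ_kR + Γ′_kR′ to its k-th output block. The (j, i) entries of these three matrices vanish unless i ⪯ j, so the matrices are lower triangular. Put F_k = B_kL and F = F_1.

If p is an anchor and j < p, no index i satisfies both i ⪯ p and i ⪯ j. Hence

$$F_{pj}=F_{jp}=0\qquad(p\text{ an anchor},\ j<p).\tag{2}$$

Call a point *regular* if, in every module:

- each B_k is invertible;
- α_i ≠ 0 and F_{1i} ≠ 0 for all i ∈ J;
- for each anchor p ≥ 2, the square matrix (F_{ji}F_{pi}), with rows 1 ≤ j < p and columns p < i < 2p, is invertible.

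Each requirement is the nonvanishing of a nonzero polynomial. Indeed, B_1 = I gives F = L, whose entries above the diagonal in relay columns are free. For the last requirement, take L_{pi} = 1 and let (L_{ji})_{j<p<i<2p} be the identity matrix. So the irregular points lie in a proper algebraic subset.

Steps 1–4 show that a given Σ_{O\*} comes from only finitely many regular points.

**Step 1: separating the modules.** The covariances of the inputs determine the parameters of their own equations. Regress all other observed variables on all inputs. By (1), the regression coefficients give, for each module,

$$M_k=F_kA+\Gamma_k,\qquad M'_k=F_kA'+\Gamma'_k .$$

Different modules have independent core errors, and different output blocks have independent errors. So, again by (1), the residual covariance between output blocks k ≠ l of the module is S_{kl} = F_kF_lᵀ. We therefore know

$$S:=FF^{\mathsf T}=S_{12}S_{32}^{-1}S_{31}.$$

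**Step 2: the input coefficients of the relays.** Write M = M_1. Since Γ_1 is lower triangular, M_{ji} = α_iF_{ji} for i ∈ J and j < i. For an anchor p ≥ 2, equation (2) gives

$$S_{jp}=\sum_{i\in J,\ i>p}\alpha_i^{-2}M_{ji}M_{pi}\qquad(1\le j<p).\tag{3}$$

Process these anchors in decreasing order. When p is reached, the terms with i > 2p are known. Thus (3) is a system of p − 1 linear equations for the p − 1 numbers α_i⁻² with p < i < 2p. It is nonsingular by regularity.

So every α_i with i ∈ J is known up to sign. Fix one choice of signs. All entries of F above the diagonal are now known, from M in relay columns and from (2) in anchor columns.

**Step 3: the remaining entries of F.** Suppose that rows 1, …, i − 1 are known. The unknown entries of row i are g = (F_{i1}, …, F_{i,i−1})ᵀ and τ = F_{ii}.

The leading principal submatrices of F are invertible, because F = B_1L with B_1 invertible lower triangular and L unit upper triangular. Hence the equations (FFᵀ)_{ji} = S_{ji}, j < i, express g as a known affine function of τ. The equation for S_{ii} becomes

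$$\|g(\tau)\|^2+\tau^2=\text{a known number}.$$

Its leading coefficient is at least one, so it has at most two roots. By induction on i, there are finitely many candidates for F.

**Step 4: all other parameters.** A candidate F determines B_1 and L by uniqueness of the triangular factorization, and L determines Λ. For k = 2, 3 we have F_k = S_{k1}(Fᵀ)⁻¹ and B_k = F_kL⁻¹. For i ∈ J we have α′_i = (M′_1)_{1i}/F_{1i}.

In G⁺, the observed anchor with index p equals d_pX_p. Its residual variance d_p²(LLᵀ)_{pp} determines d_p. Its regression coefficients on r_p and r′_p are d_pα_p and d_pα′_p, which determine α_p and α′_p.

Now M_k and M′_k give Γ_k and Γ′_k. Once all modules have been treated, the variances of the outputs give their error variances.

**Step 5: irregular solutions.** Let N be the number of coordinates. A semialgebraic map does not increase dimension, and it preserves dimension if its fibers are finite [14]. The image of the irregular points thus has dimension less than N. By Steps 1–4, the regular points mapped into that image also form a set of dimension less than N. Every other regular point has a fiber consisting only of regular points, and that fiber is finite. ∎

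### Proof of Theorem 1

**The local optimum.** Case 1 of Lemma 1 applies to every output, which has a parent and no child. It applies to r′_i with w = r_i and, in G⁺, to an anchor x_p with w = r_p. Case 2 applies to r_i with w = r′_i. So every local remedy contains O\*. By Lemma 3, O\* is the unique smallest one.

**Part (c).** For a relay v = x_i, take the following sets within its module:

$$T=\{x_j:j<i\},\qquad Z=\{z^k_j:j\in J,\ j\ge i,\ k=1,2,3\},$$

$$U=\{x_j:j\in J,\ j>i\},\qquad W=T\cup\{r_j,r'_j:j\in D,\ j\le i\}.$$

The edge list shows that ch(v) = T ∪ Z and that the three conditions of Lemma 2 hold. Other modules do not affect them, because core nodes are not shared.

The resulting reflection changes no edge from an input to a core node, and no edge leaving a core node of another module. It can change x_j → z^1_j only if j ≤ i and j ≥ i. Thus it negates π(x_i) and preserves the path effect of every other relay.

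Apply these reflections successively to any subset of the h unobserved relays. Each preserves Σ_O. The path effects are nonzero and, since O ⊇ O\*, invariant under rescaling of unobserved variables. We obtain 2^h distinct solutions with all sign patterns. By the last assertion of Lemma 2, a single reflection at x_i also changes the coefficient of r_i → z^1_i, whose endpoints are observed.

**Parts (a) and (b).** A global remedy is a local remedy, so it contains O\*. By (c), it contains every relay. Only the q²t anchors of G remain, and no node of G⁺ remains.

There are q²s core nodes, 3qs outputs and 2q|D| inputs. This gives the formulas for n and ℓ. The inequalities in (a) follow from q²s ≤ n.

For the choice of q in (b), we have qt ≤ s and s/t < q + 2 ≤ 3q. Hence ℓ ≤ 6qs and

$$\ell^3\le216\,(q^2s)^2\,\frac sq\le648\,n^2t\le 9^3n^2\log_2n .\qquad∎$$

### Proof of Theorem 2

Let O be a local remedy of size ℓ. After fixing the error variances of the unobserved variables at one, there are |E| + ℓ parameters. The map to the ℓ(ℓ + 1)/2 observed covariances has generically finite fibers, so |E| ≤ ℓ(ℓ − 1)/2.

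By Lemma 6 of [1], a non-isolated node of out-degree zero or one belongs to every local remedy. Thus 2(n − ℓ) ≤ |E|. Together these give 4n ≤ ℓ(ℓ + 3) < (ℓ + 3/2)². ∎

### Proof of Lemma 4

Put O = V ∖ H, and let φ_j be the conditional density of Y_j given its parents. For v ∈ H, let T = ch(v), and let P be the set of nodes outside K(v) with a child in K(v). Disjointness implies T ∪ P ⊆ O, and Lemma 1 implies T ≠ ∅.

**Separating the unobserved nodes.** The observed density is the product of the φ_j with j outside all sets K(v), and of the functions

$$g_v=\int\prod_{j\in K(v)}\varphi_j\,dy_v\qquad(v\in H).$$

Each of these factors is determined by Σ_O, as in [13]. This is clear for the φ_j, which involve only observed variables. For g_v, note that integrating out a final segment of a topological order deletes the corresponding factors φ_j. So the conditional density of j ∈ T given the earlier observed variables is a ratio of consecutive truncations of g_v. These ratios telescope to g_v.

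The factors involve disjoint sets of parameters. It therefore suffices to treat one g_v.

**Convexity of the solution set.** Order T topologically. Let Λ, C and δ hold the coefficients into T from T, P and v, respectively. Let a hold the coefficients from P into v. For fixed y_P, the function g_v is a normal density in y_T with mean Πy_P and covariance Ξ, where

$$\Pi=(I-\Lambda)^{-1}C+da^{\mathsf T},\qquad \Xi=(I-\Lambda)^{-1}\Omega(I-\Lambda)^{-\mathsf T}+\omega_vdd^{\mathsf T}.$$

Here d = (I − Λ)⁻¹δ and Ω = diag(ω_j : j ∈ T).

Let w be a parent of v that shares no child with it. Column w of Π equals a_w d and is nonzero for almost every θ. Every solution then has exactly one rescaling with a_w = 1, and under this normalization d is known. Put

$$[N_0\mid N_1]=[\Xi\mid\Pi]-d\,[\omega_vd^{\mathsf T}\mid a^{\mathsf T}].$$

Take any (ω_v, a) with ω_v > 0 and N_0 positive definite. The triangular factorization of N_0 determines Λ and Ω. Then C = (I − Λ)N_1 and δ = (I − Λ)d. These values form a normalized solution exactly when a_w = 1 and the entries of a, Λ and C on missing edges vanish.

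By Cramer's rule and the Schur complement formula, each entry of Λ below the diagonal, and each entry of C, is up to sign a minor of [N_0 | N_1] divided by a positive leading principal minor of N_0. Every minor of [N_0 | N_1] is affine in (ω_v, a), because all columns are perturbed along the same fixed vector d. So the missing edges impose affine equations.

The conditions that ω_v > 0 and that N_0 be positive definite are convex. Hence the solutions correspond bijectively to a nonempty convex set. If this set is finite, it is a single point. ∎

### Proof of Theorem 3

Let O be a local remedy of size ℓ. By Lemma 1, each of the n − ℓ unobserved nodes has a child. Select its last child in a fixed topological order. A node shares no child with its last child.

At least (n − ℓ)/Δ distinct nodes are selected, and at least (n − (Δ + 1)ℓ)/Δ of them lie outside O. Each set K(v) meets at most (Δ + 1)² sets K(v′), including itself. A greedy choice among the selected nodes outside O thus gives a set H with pairwise disjoint sets K(v) and

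$$|H|\ge\frac{n-(\Delta+1)\ell}{\Delta(\Delta+1)^2}.$$

The set V ∖ H contains O, so it is a local remedy. By Lemma 4 it is a global remedy. ∎

## Abbreviations

DAG: Directed acyclic graph; MBO: Must-be-observed; SEM: Structural equation model; SIOOR: Structural identifiability-based optimal observation remedy
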